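# Stochastic Covering and the Option to Skip

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goemans and Vondrák showed that a fixed ordering of items for Stochastic Set Cover on $d$ elements can cost $d/2$ times the adaptive optimum. Their example forces the policy to pay for items that are visibly useless. We ask how much is gained if the policy may skip items, using everything it has observed, and may scan its list $p$ times. Each item can be used only once.

With arbitrary costs, we prove that the worst-case gap to the adaptive optimum is at least $d$ for every fixed $p$. The gap is *exactly* $d$ whenever $d^{p-1}\ge 8$, for example with two passes and $d\ge8$, or with four passes and $d\ge2$. In the remaining cases, and for non-adaptive policies, it lies between $d$ and $\pi^2d/6$. With unit costs skipping does help: for every fixed $p$ the gap is $\Theta(d^{1/(p+1)})$.

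## 1 Introduction

In Stochastic Set Cover, a ground set must be covered by items whose contents are random. We learn what an item covers only after paying for it. An adaptive policy can use this information in two ways: to decide *which* items to buy, and to decide *in what order* to buy them. A non-adaptive policy gives up both. In this paper we separate the two effects.

Consider the lower bound of Goemans and Vondrák [7, Lemma 3]. A free item covers all of the $d$ elements except a random one, and each element has its own singleton of unit cost. A non-adaptive policy buys about half of the singletons before it reaches the right one. If it were allowed to skip, it would be optimal. The linear gap might therefore seem to be a consequence of forbidding this obvious saving.

We show that it is not. An item of little use now may become necessary later, and a policy tied to a list must either buy it early or lose it until the next pass. Repeating this conflict at many scales of cost produces a gap of $d$, which is the exact answer once a few passes are allowed.

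### 1.1 Definitions

The ground set is $X$, with $|X|=d\ge2$. There are finitely many items. Item $i$ has a cost $v_i\ge0$, also written $v(i)$, and a random *size* $S(i)\subseteq X$, revealed when the item is inserted. Sizes of different items are independent, and each item can be inserted at most once. We write $\mu_j(i)=\Pr[j\in S(i)]$. For a vector $y$ and a set $U$, let $y(U)=\sum_{j\in U}y_j$.

As in [7], the items together cover $X$ with probability 1, and every policy must cover $X$ with probability 1. By independence, each element $j$ has a *sure item*, one with $\mu_j(i)=1$.

**Definition 1 (Policies).** An *adaptive* policy chooses each item using the sizes seen so far. A *non-adaptive* policy inserts items in a fixed order until $X$ is covered.

A *$p$-pass ordered* policy fixes a list containing every item once, and scans it at most $p$ times. On reaching an item not yet inserted, it inserts or skips it. This decision may depend arbitrarily on the past.

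We denote the minimum expected costs of these policies by $ADAPT$, $NONADAPT$ and $ORD_p$.

**Definition 2 (Ordered gap).** Let $\alpha_p(d)$ be the supremum of $ORD_p/ADAPT$ over instances with $d$ elements and $ADAPT>0$.

Clearly $ADAPT\le ORD_p\le NONADAPT$. Randomizing the list does not help, since some fixed list is at least as good as the average. No restriction is placed on running time.

### 1.2 Our results

Our main construction shows that $\alpha_p(d)\ge d$ for all $p$ and $d$ (Theorem 1). More generally, a policy that prepares $k\le d$ lists, and adaptively selects one for each of its $p$ passes, has a worst-case gap of at least $d/k$. The instances have polynomially many items, with costs spread over an exponential range. For one pass, polynomially bounded costs already give $\Omega(d/\log d)$ (Lemma 1).

We then match the construction exactly: $\alpha_p(d)=d$ whenever $d^{p-1}\ge8$ (Theorem 2). The same argument gives $NONADAPT\le(\pi^2/6)\,d\cdot ADAPT$ (Corollary 1). Hence the adaptivity gap is $\Theta(d)$, as conjectured in [7], and no fixed number of passes improves it by more than a factor of $\pi^2/6$.

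Finally, for unit costs and fixed $p$, we show that the ordered gap is $\Theta(d^{1/(p+1)})$ (Theorem 3). The non-adaptive gap is still linear in this case, as one sees by charging 1 for the free item in the example above.

### 1.3 Previous work

**Stochastic Set Cover.** The bounds on the adaptivity gap in [7] are $d/2$ and $d^2$. Agarwal, Assadi and Khanna [1] obtained an upper bound that is linear up to logarithmic factors. Ghuge, Gupta and Nagarajan [6] improved it to $O(d\log d)$, the best published bound we know of. Both papers study policies that may reorder the items a few times, but do not skip. The lower-bound example of [7] and the two-round example of [1] are layered, and one pass with skipping reproduces their adaptive policies.

**Ordered policies.** Dean, Goemans and Vondrák [3] considered a fixed order with adaptive skipping for Stochastic Knapsack, where the gap is constant. For and-or trees, Greiner, Hayward, Jankowska and Molloy [8] showed that "linear strategies", which skip irrelevant tests, can be far from optimal. We know of no earlier lower bound for ordered policies in Stochastic Set Cover.

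**Streaming Set Cover.** Chakrabarti and Wirth [2] proved that $\Theta(d^{1/(p+1)})$ is the best ratio for deterministic sets in a fixed number $p$ of semi-streaming passes. There the order is adversarial and the obstacle is memory. Here the policy chooses the order and knows all the distributions. Section 4 borrows their decreasing thresholds and their use of pointer jumping.

**Prices.** Our lists come from a logarithmic convex program of the kind introduced by Eisenberg and Gale [5] and used in scheduling by Im, Kulkarni and Munagala [9]. Lemma 2 is in the spirit of Weber's prevailing charges [10], and of the outcome-dependent dual solutions of Deshpande, Hellerstein and Kletenik [4]. The greedy order for a single element appears in [7, Lemma 4].

## 2 Stochastic Set Cover with skipping

Both examples in this section contain two special items. The *starter*, taken from [7], is free and covers everything except one uniformly random element. The *final item* is expensive and always covers $X$. Every other item covers the elements independently. It has *strength* $s$ for $j$ if it misses $j$ with probability $e^{-s}$.

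Condition on the starter missing $j$, and on the outcomes of all other items on $X\setminus\{j\}$. Until $j$ is covered, a policy then follows a fixed sequence $\Pi$ of distinct items, from which we omit the starter. This sequence ends with the final item, since otherwise the policy fails with positive probability. The conditional expected cost is

$$c_j(\Pi)=\sum_{i\in\Pi}v_i\exp\bigl(-\text{total strength for $j$ of the items before $i$ in }\Pi\bigr).$$

Call $\Pi$ *admissible* if it can be produced by the allowed passes over the given list or lists. The expected cost of the policy is at least

$$\frac1d\sum_{j\in X}\ \min_{\Pi\text{ admissible}}c_j(\Pi).\tag{1}$$

We begin with a small example that shows why skipping can be expensive.

**Lemma 1.** *If $4$ divides $d$, there is an instance with $d+2$ items and costs in $\{0\}\cup[1,d^5]$ such that $ORD_1/ADAPT\ge(d-1)/(24\ln d)$.*

*Proof.* Let $\delta=(4\ln d)/d$. For each element $j$, take a unit-cost item with strength $\ln d$ for $j$ and strength $\delta$ for every other element. The final item costs $d\,e^{(d-1)\delta}\le d^5$. After the starter, an adaptive policy inserts the item of the missing element, then the other unit-cost items, then the final item. This gives $ADAPT\le3$.

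Fix a list, and let $F$ be its first $d/2$ unit-cost items. Let $j$ be one of the $d/2$ elements whose item is not in $F$. If an admissible sequence contains at least $d/4$ items of $F$, they come first, and

$$c_j(\Pi)\ge\sum_{t=0}^{d/4-1}e^{-\delta t}\ge\frac{d-1}{4\ln d}.$$

Otherwise more than $d/4$ items are omitted, and the final item alone contributes at least $e^{\delta d/4}=d$. Now apply (1). ∎

A second pass defeats this example. To resist many passes, and to remove the logarithm, we make the penalty for each skipped item tiny and let the penalties accumulate over many levels.

**Theorem 1.** *Let $p\ge1$, $1\le k\le d$ and $0<\epsilon<1$. There is an instance with $d$ elements and $\mathrm{poly}(d,p,1/\epsilon)$ items on which every policy making at most $p$ passes, each over one of $k$ lists fixed in advance, has expected cost at least*

$$(1-\epsilon)\,\frac dk\,ADAPT.$$

*In particular, $\alpha_p(d)\ge d$.*

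*Proof.* Let $0<\eta<1/3$. Choose an integer $m$, polynomial in $d$ and $1/\eta$, such that

$$dm\,e^{-\Delta}\le\eta,\qquad\text{where }\Delta=\eta m/2.\tag{2}$$

Put

$$\delta=\frac{\eta}{dm},\qquad g=m\eta+(d-1)m\delta,\qquad L=pd^2m^3.$$

Note that $g\ge2\Delta\ge1$.

Each level $\ell=0,\dots,L-1$ has $dm$ items, each of cost $\eta e^{g\ell}$. They form $d$ blocks $B(\ell,j)$ of $m$ items each. An item of $B(\ell,j)$ has strength $\eta$ for $j$ and strength $\delta$ for every other element. Thus a level has total strength $g$ for each element. The final item costs $\eta e^{gL}$, and we assign it level $L$.

*The adaptive policy.* Insert the starter, and suppose it misses $j$. Go through the levels in increasing order, inserting $B(\ell,j)$ first and then the rest of level $\ell$. Level $\ell$ is reached with probability $e^{-g\ell}$. Its block $B(\ell,j)$ contributes at most $\eta/(1-e^{-\eta})\le1+\eta$ to the expected cost. Its other items contribute at most $\eta dm\,e^{-2\Delta}\le\eta$. The final item contributes $\eta$. Hence

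$$ADAPT\le(1+3\eta)L.\tag{3}$$

*The cost of a level without skipping.* For a given list and level $\ell$, let $n_j(t)$ count the items of $B(\ell,j)$ among the first $t$ items of level $\ell$ in that list. Let $a_{j\ell}$ be the minimum over the $k$ lists of

$$\eta\sum_{t=0}^{dm-1}e^{-\eta n_j(t)}.\tag{4}$$

Thus $a_{j\ell}\le\eta dm$. Assign each $j$ to a list attaining this minimum. If a list receives $d'\ge1$ elements, their counts $n_j(t)$ sum to at most $t$. By convexity, their values $a_{j\ell}$ sum to at least

$$\eta d'\sum_{t=0}^{dm-1}e^{-\eta t/d'}\ge(d')^2(1-e^{-\eta m})\ge(1-\eta)(d')^2.$$

Summing over the lists and using Cauchy–Schwarz,

$$\sum_j a_{j\ell}\ge(1-\eta)\,d^2/k.\tag{5}$$

*Skipping saves little.* Fix $j$ and an admissible sequence $\Pi$, together with its division into passes. Write $c=c_j(\Pi)$. All strengths below are for $j$. We claim that

$$\sum_{\ell=0}^{L-1}a_{j\ell}\le(e^\eta+\eta)\,c+2\eta L.\tag{6}$$

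Let $\tau_\ell$ be the first position of $\Pi$ holding an item of level at least $\ell$. Let the *deficit* $D_\ell$ be the total strength of the items of levels below $\ell$ that do not occur before $\tau_\ell$. *Stage* $\ell$ consists of the positions in $[\tau_\ell,\tau_{\ell+1})$. We put each level $\ell<L$ into the first of the following classes that applies.

1. *Rushed:* $D_{\ell+1}>\Delta$.
2. *Split:* stage $\ell$ meets more than one pass.
3. *Gapped:* the level-$\ell$ items in stage $\ell$ are not an initial segment of level $\ell$ in the list being scanned.
4. *Regular:* all other levels.

A level that is not rushed has a nonempty stage, since $g>\Delta$.

Consider first the rushed levels. Suppose that a position of $\Pi$ holds an item of level $\ell'$, and that it equals $\tau_{\ell+1}$ for $x\ge1$ rushed levels $\ell$. For the smallest of these, $\ell'-\ell-1\ge x-1$. The contribution of this position to $c$ is

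$$\eta\exp\bigl(g\ell'-g(\ell+1)+D_{\ell+1}\bigr)\ge\eta e^{\Delta}e^{x-1}\ge\eta e^\Delta x.$$

So there are at most $c/(\eta e^\Delta)$ rushed levels. By (2), their values $a_{j\ell}$ sum to at most $\eta c$.

There are at most $p-1$ split levels. For each gapped level $\ell$, some item of level $\ell$ does not occur before $\tau_{\ell+1}$, although the scan has already gone past it. This item stays uninserted for the rest of the pass. Among the gapped levels whose stages lie in a given pass, let $\ell^*$ be the largest. Each of them contributes a distinct item, of strength at least $\delta$, to $D_{\ell^*+1}\le\Delta$. Hence a pass has at most $\Delta/\delta=dm^2/2$ gapped levels. Altogether there are at most $pdm^2$ split or gapped levels, and their values $a_{j\ell}$ sum to at most $\eta pd^2m^3=\eta L$.

Finally, let $\ell$ be regular, and let its stage contain the first $t_0$ items of level $\ell$ in the list being scanned. For $t<t_0$, the total strength inserted before the $(t+1)$-st of them is at most $g\ell+\eta n_j(t)+dm\delta$. This item therefore contributes at least $e^{-\eta}\eta e^{-\eta n_j(t)}$ to $c$. Since the level is not rushed, $\eta n_j(t_0)\ge\eta m-\Delta=\Delta$. The terms of (4) with $t\ge t_0$ thus sum to at most $\eta dm\,e^{-\Delta}\le\eta$. It follows that the values $a_{j\ell}$ of the regular levels sum to at most $e^\eta c+\eta L$. This proves (6).

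By (1), (3), (5) and (6), the ratio of the policy's cost to $ADAPT$ is at least

$$\frac{(1-\eta)d/k-2\eta}{(e^\eta+\eta)(1+3\eta)}\ \ge\ \frac dk\cdot\frac{1-3\eta}{(e^\eta+\eta)(1+3\eta)}.$$

Taking $\eta$ to be a small constant multiple of $\epsilon$ completes the proof. ∎

## 3 The exact ordered gap

We now show that the factor $d$ can be attained. First we need a lower bound on the adaptive optimum.

An *inspection* looks at the sizes of the items one at a time, and may stop early. Its choices may depend on the sizes already seen and on a random seed independent of all sizes. After $t$ steps, let $R_t$ be the set of unseen items, and let $U_t$ be the set of elements not covered by the seen ones.

**Lemma 2.** *Suppose that at each time $t$ an inspection produces a vector $y^t\ge0$, determined by its seed and the sizes seen so far. Assume that $y^t$ vanishes outside $U_t$, and that*

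$$\sum_j\mu_j(i)\,y^t_j\le v_i\qquad\text{for all }i\in R_t.$$

*Then $ADAPT\ge\mathbf E[\max_t y^t(X)]$.*

*Proof.* Let $\tau$ be the first time at which the maximum is attained, and put $Y=y^\tau$. Let $\mathcal A$ be the set of items inserted by an optimal deterministic adaptive policy on the same sizes. Since $\mathcal A$ covers $X$,

$$Y(X)\le\sum_{i\in\mathcal A}Y(S(i)).$$

Fix $i$, and condition on the seed and on all sizes other than $S(i)$. This determines whether $i\in\mathcal A$. It also determines the last time $T$ with $i\in R_T$, and the vectors $y^0,\dots,y^T$. Let $y^*$ be the first of these vectors with the largest sum.

If $\tau\le T$, then $Y=y^*$. If $\tau>T$, then $S(i)$ is disjoint from $U_\tau$, and $Y(S(i))=0$. In both cases $Y(S(i))\le y^*(S(i))$, whose conditional expectation is at most $v_i$. Therefore

$$\mathbf E[Y(X)]\le\sum_iv_i\Pr[i\in\mathcal A]=ADAPT.\qquad∎$$

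**The random list.** Discard items that are always empty, and put the items of cost zero first. We order the other items as $i_0,i_1,\dots$, at random and independently of all sizes. From now on time is counted from $i_0$. Thus $R_t=\{i_t,i_{t+1},\dots\}$, and $U_t$ is the set left uncovered by all items before $i_t$.

Given $R_t$, let $J_t$ be the set of elements $j$ with $\mu_j(i)>0$ for some $i\in R_t$. Since every element has a sure item, $U_t\subseteq J_t$ almost surely. Let $z^t$ be an optimal solution of

$$\max\Bigl\{\sum_{j\in J_t}\ln z_j\ :\ \sum_{j\in J_t}\mu_j(i)z_j\le v_i\ \ (i\in R_t),\ \ z>0\Bigr\}.$$

The feasible region is bounded and has an interior point, so an optimum exists. The optimality conditions give multipliers $\lambda_i\ge0$, supported on tight constraints, with $\sum_i\lambda_i\mu_j(i)=1/z^t_j$. Consequently,

$$\sum_i\lambda_iv_i=\sum_{j\in J_t}z_j^t\sum_i\lambda_i\mu_j(i)=|J_t|\le d.$$

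Choose $i_t=i$ with probability proportional to $\lambda_i$. Let $\mathbf E_t$ denote expectation given the items before $i_t$ and their sizes. Then

$$\mathbf E_t[v(i_t)]\le d\,z_j^t\;\mathbf E_t[\mu_j(i_t)]\qquad\text{for every }j\in J_t.\tag{7}$$

**Lemma 3.** *Let $b\ge0$ be an integer, and let $\sigma$ be the first time with $|U_\sigma|\le b$. Put $M=\max_{t<\sigma}z^t(U_t)$, with $M=0$ if $\sigma=0$. Then $\mathbf E[M]\le ADAPT$ and*

$$\mathbf E\Bigl[\sum_{t<\sigma}v(i_t)\Bigr]\le d\;\mathbf E\Bigl[M\sum_{m=|U_\sigma|+1}^{d}\frac1{\max\{m,b+1\}^2}\Bigr].$$

*Proof.* The first claim is Lemma 2, applied to $z^t$ restricted to $U_t$ for $t<\sigma$, and to the zero vector at other times.

For $t<\sigma$, let $k=|U_t|$ and $N=|U_t|-|U_{t+1}|$. By (7) and Cauchy–Schwarz,

$$\mathbf E_t[N]\ge\frac{\mathbf E_t[v(i_t)]}d\sum_{j\in U_t}\frac1{z_j^t}\ge\frac{\mathbf E_t[v(i_t)]}{d}\cdot\frac{k^2}{z^t(U_t)}.$$

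Thus $\mathbf E_t[v(i_t)]\le d\,\mathbf E_t[z^t(U_t)N/k^2]$. Since $k\ge b+1$, for every outcome

$$z^t(U_t)\,\frac N{k^2}\le M\sum_{m=k-N+1}^k\frac1{\max\{m,b+1\}^2}.$$

The ranges of $m$ for different $t$ are disjoint. Summing over $t$ proves the lemma. ∎

Taking $b=0$, and using Theorem 1 for the lower bound, we obtain the following.

**Corollary 1.** *The adaptivity gap of Stochastic Set Cover, and $\alpha_p(d)$ for every $p\ge1$, lie between $d$ and $d\sum_{m=1}^dm^{-2}<\pi^2d/6$.*

The term $m=1$ already accounts for a factor of $d$. To pay for the other terms, we use skipping when only one element is left.

**The $p$-pass policy.** Let $p\ge2$. Insert all items in list order until the first time $\sigma$ with $|U_\sigma|\le1$. If $U_\sigma$ is empty, stop. Otherwise let $U_\sigma=\{j\}$. For $i\in R_\sigma$ and $A\subseteq R_\sigma$, write

$$\mu(i)=\mu_j(i),\qquad r_i=v_i/\mu(i)\in(0,\infty],\qquad Q(A)=\prod_{i\in A}(1-\mu(i)).$$

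Sort $R_\sigma$ by nondecreasing $r_i$, breaking ties by a fixed rule, and call this the *greedy order*. Let $Q_i$ be the value of $Q$ on the items preceding $i$ in this order. Define

$$C_h=\{i\in R_\sigma:\ d^{-h}<Q_i\le d^{-(h-1)}\},\qquad C=C_1\cup\dots\cup C_{p-1}.$$

In the rest of the first pass, insert only $C_1$. In pass $h=2,\dots,p-1$, insert only $C_h$. In pass $p$, insert all remaining items. Stop as soon as $j$ is covered.

The set $C$ is a prefix of the greedy order. Since $R_\sigma$ contains a sure item for $j$, all ratios in $C$ are finite, and

$$q:=Q(C)\le d^{-(p-1)}.$$

Let $\Gamma$ be the ratio $r_i$ of the first item in the greedy order whose size contains $j$. Put

$$\varphi=\frac{1+\ln d^{\,p-1}}{d^{\,p-1}}.$$

**Lemma 4.** *Condition on the list and the sizes before $i_\sigma$, and suppose that $U_\sigma=\{j\}$. For every number $M\ge0$, the expected remaining cost of the policy is at most*

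$$\bigl(1+(d-1)\varphi\bigr)M+d\;\mathbf E[(\Gamma-M)^+].$$

*Proof.* All sums over $t$ in this proof run over $t\ge\sigma$. For a fixed list, let $x_i$ be the probability that the policy inserts $i\in C$, and let $w_t=Q(C\cup\{i_\sigma,\dots,i_{t-1}\})$. The expected remaining cost for this list is

$$\sum_{i\in C}v_ix_i+\sum_tw_t\,v(i_t)-\sum_{t:\,i_t\in C}w_t\,v(i_t).$$

The weight $w_t$ is determined before $i_t$ is drawn. If $w_t>0$, a sure item for $j$ lies in $R_t$, so (7) applies. Moreover, $z^t_j\le\rho_t:=\min_{i\in R_t}r_i$. In expectation over the list, the middle sum is therefore at most $d\sum_tw_t\rho_t\mu(i_t)$, where terms with $w_t=0$ are omitted.

Write $v_i=r_i\mu(i)$ for $i\in C$, and express each ratio $r$ as $\int_0^\infty\mathbf 1[r>\theta]\,d\theta$. The expected remaining cost is then at most $\mathbf E\int_0^\infty G(\theta)\,d\theta$, where

$$G(\theta)=\sum_{i\in C:\ r_i>\theta}\mu(i)x_i\;+\;d\sum_{t:\ \rho_t>\theta}w_t\mu(i_t)\;-\sum_{t:\ i_t\in C,\ r_{i_t}>\theta}w_t\mu(i_t).$$

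Fix a list and $\theta$. Let $K=\{i\in R_\sigma:r_i\le\theta\}$ and $u=Q(K)=\Pr[\Gamma>\theta]$. We will show that

$$G(\theta)\le1+(d-1)\varphi\qquad\text{and}\qquad G(\theta)\le d\,u.\tag{8}$$

Integrating the first bound over $\theta\le M$ and the second over $\theta>M$ then proves the lemma.

Call a step, and its item, *late* if all of $K$ is listed before it. This is equivalent to $\rho_t>\theta$. When $i_t\notin C$, we have $w_t\mu(i_t)=w_t-w_{t+1}$. Hence

$$\sum_{t\text{ late},\ i_t\notin C}w_t\mu(i_t)\le Q(C\cup K).\tag{9}$$

Both $C$ and $K$ are prefixes of the greedy order. If $C\subseteq K$, the first and third sums in $G$ are empty, and no item of $C$ is late. Then $G(\theta)\le du\le dq\le1$, and (8) holds.

Now suppose that $K\subsetneq C$. Let $F$ be the set of items of $C\setminus K$ that are not late, and let $s=Q(K\cup F)$. Then $q\le s\le u$. Each late item $i\in C$ contributes at most $(d-1)q\mu(i)$ to the last two sums of $G$ together. If $q>0$, the values $\mu(i)$ of these items sum to at most $\ln(s/q)$, because $\mu\le-\ln(1-\mu)$. With (9), we get

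$$G(\theta)\le P+(d-1)\,q\ln(s/q)+dq,\tag{10}$$

where $P$ is the first sum in $G$, and $q\ln(s/q)$ is read as $0$ if $q=0$.

The number $P$ is the probability that the policy covers $j$ with an item of $C\setminus K$. In particular, $P\le1-q$. The function $q(1+\ln(1/q))$ is increasing on $[0,1]$, so (10) gives the first bound in (8).

For the second bound, let $C_h$ contain the first item of $C\setminus K$ in the greedy order. Then $u>d^{-h}$, and

$$a:=Q(C_1\cup\dots\cup C_{h-1})\le d^{-(h-1)}<du.$$

Suppose the policy covers $j$ with an item of $C\setminus K$. There are two cases.

- No item of $K$ contains $j$. Since some item of $C$ does, this has probability at most $u-q$.
- Some item of $K$ contains $j$. All of $C_1,\dots,C_{h-1}$ missed $j$, so this item lies in $C_h$. The item that covered $j$ was inserted before it, hence in the same pass, and so belongs to $F$. By independence, this has probability at most $(a-u)(1-Q(F))\le(d-1)(u-s)$.

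Using $q\ln(s/q)\le s-q$ in (10), we conclude that

$$G(\theta)\le(u-q)+(d-1)(u-s)+(d-1)(s-q)+dq=du.\qquad∎$$

**Theorem 2.** *If $d^{p-1}\ge8$, then every instance satisfies $ORD_p\le d\cdot ADAPT$. Consequently $\alpha_p(d)=d$.*

*Proof.* Define $M$ as in Lemma 3 with $b=1$, and set $\Gamma=0$ if $U_\sigma$ is empty. Consider the following inspection. It follows the list until time $\sigma$, producing the vectors used in Lemma 3. If $U_\sigma=\{j\}$, it continues in the greedy order until $j$ is covered. Just before looking at item $i$ in this phase, it produces the vector with value $r_i$ at $j$ and zero elsewhere. Lemma 2 gives

$$ADAPT\ge\mathbf E[\max\{M,\Gamma\}].\tag{11}$$

Let $\beta=\sum_{m=2}^dm^{-2}$. The inner sum in Lemma 3 equals $\beta+1/4<1$ when $U_\sigma$ is empty, and $\beta$ otherwise. By Lemmas 3 and 4, the total expected cost is at most $d\,\mathbf E[M+(\Gamma-M)^+]$, provided that $d\beta+1+(d-1)\varphi\le d$. This condition is equivalent to

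$$\frac{d\beta}{d-1}\le1-\varphi.\tag{12}$$

Since $d^{p-1}\ge8$, we have $1-\varphi>0.615$. For $d=2,\dots,9$, the left side of (12), rounded up, equals

$$0.500,\quad0.542,\quad0.565,\quad0.580,\quad0.590,\quad0.598,\quad0.603,\quad0.608.$$

For $d\ge10$, we have $1-\varphi>0.669$, while $\beta\le\pi^2/6-1-1/(d+1)$ makes the left side less than $0.645$. Thus (12) holds in all cases.

By (11), the random list has expected cost at most $d\cdot ADAPT$, and hence so does some fixed list. Theorem 1 supplies the matching lower bound. ∎

## 4 Stochastic Set Cover with unit costs

The examples of Section 2 rely on the sure item being expensive. When all costs are equal, the gap is smaller, and it decreases with each additional pass.

**Lemma 5.** *Let $r=p+1$, and suppose that $n=\lfloor d^{1/r}\rfloor\ge r$. There is a unit-cost instance with $ADAPT\le r+1$ and $ORD_p\ge n/(2p\,r^{2r})$.*

*Proof.* We use the elements $x\in[n]^r$. Any further elements are covered by every item and can be ignored. A starter draws a uniform $a_1\in[n]$ and covers all $x$ with $x_1\ne a_1$. Each item $i\in[n]$ draws independent uniform pointers $b_1(i),\dots,b_{r-1}(i)\in[n]$. It covers $x$ if

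$$x_r=i,\qquad\text{or}\qquad x_t=i\ \text{ and }\ x_{t+1}\ne b_t(i)\ \text{ for some }t<r.$$

In particular, every element has a sure item. Put $a_{t+1}=b_t(a_t)$. Then $a=(a_1,\dots,a_r)$ is uniform in $[n]^r$, and the only item covering $a$ is $a_r$.

Once the starter and the items $a_1,\dots,a_{t-1}$ are inserted, every uncovered element begins with $a_1,\dots,a_t$. An adaptive policy can read off $a_t$ and insert it, unless it is already present. After $a_r$, everything is covered. Thus $ADAPT\le r+1$.

Fix a list and a deterministic $p$-pass policy. With probability $\binom nr/n^r\ge r^{-r}$, the items $a_1,\dots,a_r$ are distinct and appear in the list in reverse order. Inserting them in the order $a_1,\dots,a_r$ would then take $p+1$ passes. But $a_r$ must be inserted. So, for some $t<r$, the item $a_{t+1}\ne a_t$ is inserted while $a_t$ is still uninserted.

For a given $t$, this happens within the first $s$ insertions with probability at most $s/n$. Indeed, condition on $a_1$ and all pointers other than $b_t(a_t)$. This fixes the run before the insertion of $a_t$, while $a_{t+1}$ remains uniform. Hence

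$$\Pr[\text{cost}>s]\ge r^{-r}-ps/n.$$

Integrating over $0\le s\le n/(pr^r)$ proves the lemma. ∎

**Theorem 3.** *For unit costs and every $p\ge1$,*

$$ORD_p\le(p+2)\,d^{1/(p+1)}\,ADAPT.$$

*Hence, for fixed $p$, the worst-case ordered gap for unit costs is $\Theta(d^{1/(p+1)})$.*

*Proof.* Let $D=d^{1/(p+1)}$, and use the random list of Section 3. Insert all items until at most $b=\lfloor D^p\rfloor$ elements remain. The inner sum in Lemma 3 is at most $2/(b+1)$, so this costs at most $2D\cdot ADAPT$ in expectation.

Now make $p$ sweeps. The first sweep is the remainder of the first pass, and the others are full passes. In sweep $h$, insert an available item $i$ if

$$\sum_{j\in U}\mu_j(i)\ge\theta_h:=D^{p-h},$$

where $U$ is the currently uncovered set. Since $\theta_p=1$, the last sweep accepts any sure item of an uncovered element. So the policy covers $X$.

Let $W_h$ be the uncovered set at the start of sweep $h$. Each insertion in this sweep covers at least $\theta_h$ new elements in conditional expectation. The expected cost of the sweep is therefore at most $\mathbf E|W_h|/\theta_h$. For $h=1$, this is at most $D\le D\cdot ADAPT$.

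For $h>1$, every item still available was rejected in the preceding sweep, and so satisfies $\sum_{j\in W_h}\mu_j(i)<\theta_{h-1}$. Apply Lemma 2 with the policy itself as the inspection. Use the vector $\mathbf 1_{W_h}/\theta_{h-1}$ at the start of sweep $h$, and zero at all other times. We get $\mathbf E|W_h|\le\theta_{h-1}\,ADAPT$, so this sweep also costs at most $D\cdot ADAPT$.

Adding these costs proves the upper bound. The lower bound is Lemma 5. ∎

## 5 Concluding remarks

With arbitrary costs, the linear adaptivity gap of Stochastic Set Cover survives even when the only restriction on a policy is a fixed list scanned a bounded number of times. With unit costs, the same freedom reduces the gap polynomially.

We have not determined $\alpha_p(d)$ exactly when $d^{p-1}<8$. This leaves a single pass, two passes with $d\le7$, and three passes with $d=2$. In these cases, and for non-adaptive policies, our bounds differ by a factor below $\pi^2/6$. It would also be interesting to allow an item to appear twice within the list. Repeating each level immediately defeats the construction of Theorem 1, so a different example would be needed.
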